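# Naming the Winner of a Vote Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming algorithm can count votes under short fingerprints, but it must announce the winner's full name. We ask how many names it has to remember. For plurality, one name is known to suffice. We answer the question when a leader can lose points, because voters may cast dislikes (generalized plurality) or because votes fade with age.

With $m$ candidates, finding an $\varepsilon$-winner with probability $1-\delta$ takes $\Theta(\frac1\varepsilon\log\frac1{\varepsilon\delta}+\nu\log m)$ bits, plus $\Theta(\log\log n)$ for a stream of up to $n$ votes that never fade. We determine $\nu$. For constant $\delta$, it is $\varepsilon^{-1/2}$ for generalized plurality without fading. When the last $n$ votes are weighted by a fixed, positive, non-increasing $C^2$ function of age, $\nu$ depends only on whether the weight reaches zero smoothly, with a kink, or with a jump. The respective values are $\varepsilon^{-1/3},\varepsilon^{-1/3},\varepsilon^{-1/2}$ for plurality and $\varepsilon^{-3/5},\varepsilon^{-2/3},\varepsilon^{-1}$ for generalized plurality. The bounds count the memory kept between votes. They hold for streams fixed in advance, small $\varepsilon$, $\delta<1/4$, $m\ge 1/(\varepsilon^2\delta)$ and $n\ge4/\varepsilon^2$.

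## 1 Introduction

In many online elections the candidates are web addresses, search queries or pieces of text. The name of one candidate, which takes $\log m$ bits, can then be far longer than a vote counter. The usual frequency summaries keep about $1/\varepsilon$ counters with a name attached to each, so most of their memory goes to names. Yet an election asks for only one name.

Bhattacharyya and Dey [2] introduced approximate winner determination in vote streams. For plurality, Bhattacharyya, Dey and Woodruff [3] later showed that it is enough to count under hashed names and keep the true name of the leader alone. This works because a candidate can take the lead only by receiving a vote, and that vote carries its name.

The argument fails in two other settings of [2]. Under *generalized plurality*, a voter may disapprove of a candidate. In the *sliding window model*, votes expire. In both, the lead can pass to a candidate whose name will never appear in the stream again. How many names must an algorithm hold in reserve for this event? Does it help to let votes fade gradually instead of expiring at once?

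### 1.1 Our Contributions

In the *basic model*, all votes count equally. In a *window model*, a vote of age $a<n$ has weight $g(a/n)$ and older votes have weight zero. Here $g$ is a fixed non-increasing $C^2$ function on $[0,1]$, positive on $[0,1)$, with $g(0)=1$. The ordinary sliding window is $g\equiv1$.

**Theorem 1.** *Fix the basic model or a window model. Let $\varepsilon$ be sufficiently small, $0<\delta<1/4$, $m\ge1/(\varepsilon^2\delta)$ and $n\ge4/\varepsilon^2$. The one pass space complexity of $(\varepsilon,\delta)$-Winner Determination for plurality and for generalized plurality is*
$$\Theta\Big(\frac1\varepsilon\log\frac1{\varepsilon\delta}+\nu\log m\Big)$$
*bits, with $\nu$ as in Table 1. The basic model has an additional term $\Theta(\log\log n)$. The hidden constants and the bound on $\varepsilon$ depend only on $g$.*

| Model | Example | Plurality | Generalized plurality |
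|---|---|---|---|
| Basic | | $1$ | $\varepsilon^{-1/2}\Lambda^{1/2}$ |
| Smooth window: $g(1)=g'(1)=0$ | $g(x)=(1-x)^2$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-3/5}\Lambda^{2/5}$ |
| Kinked window: $g(1)=0>g'(1)$ | $g(x)=1-x$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-2/3}\Lambda^{1/3}$ |
| Hard window: $g(1)>0$ | $g(x)=1$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |

*Table 1: The coefficient $\nu$ of $\log m$, where $\Lambda=\min\{\log\frac1\delta,\frac1\varepsilon\}$. For constant $\delta$ in the basic model, the plurality bound is from [2, 3] and the generalized plurality lower bound is from [2].*

For generalized plurality with constant $\delta$, the paper [2] left the dependence on $m$ between $\varepsilon^{-1/2}\log m$ and $\varepsilon^{-1}\log m$. We show that the lower bound is the truth, even when the stream length is unknown. Dislikes and abrupt expiry each raise the number of names to $\varepsilon^{-1/2}$, and together they force all $1/\varepsilon$. Gradual fading saves a polynomial factor over abrupt expiry under both rules. The savings matter when names are long, that is, when $\log m\gg\log\frac1{\varepsilon\delta}$.

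### 1.2 Related Work

#### 1.2.1 Social Choice

The closest works are [2] and [3]. For constant $\delta$ and large $m$, the first solves generalized plurality with $O(\varepsilon^{-1}\log m+\log\log n)$ bits when the length is roughly known. It pays a further factor $\log m$ for unknown lengths and for sliding windows. The second obtains the optimal $O(\varepsilon^{-1}\log\varepsilon^{-1}+\log m+\log\log n)$ bits for plurality in the basic model. We borrow from [3] the combination of sampling, hashed names and the Misra–Gries algorithm [15], and the use of a Morris counter [16] for unknown lengths. We know of no earlier algorithm with $o(1/\varepsilon)$ names for any other entry of Table 1.

#### 1.2.2 Streaming

Sliding windows were introduced by Datar et al. [7]. Lee and Ting [13] and Ben Basat et al. [1] estimate all frequencies in a window with $O(1/\varepsilon)$ words. They record the moments at which counters pass multiples of a threshold, and our tokens follow this idea. Cohen and Strauss [5] studied general decay functions, and we use their reduction of a decayed count to counts over suffixes. Heavy hitters have also been studied under decay [6], with bounded deletions [10], and for $\ell_p$ norms in windows [9]. Those problems ask for every heavy item, so the output alone can contain $1/\varepsilon$ names.

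To recover one member of a changing set, we combine geometric subsampling with sparse recovery, as in $\ell_0$-sampling [11]. The recovery uses characteristic polynomials [14]. Our parabolic certificates are a version of Dudley's approximation of convex bodies [8], which also underlies geometric core-set constructions [4]. Our lower bounds extend the augmented indexing reduction of [2] with the repeated extraction idea of Kapralov et al. [12].

### 1.3 Technical Overview

**Upper Bounds.** We compress the stream to $N=O(1/\varepsilon)$ *tokens*, each standing for about $\varepsilon n$ like votes. The whole token history can be stored under short tags. This tells us the winner's tag, and the task is to recover its name.

At most $N/u$ candidates have more than $u$ tokens, and we store their names. For any other candidate, the score as a function of time is simple. At each time it is nearly attained by a lower bound from a fixed family of about $u^d$ *certificates*. With dislikes, we keep a small sketch of the candidates lying above each certificate. Balancing $N/u$ against $u^d$ gives $N^{d/(d+1)}$ names. Ordinary $\ell_0$-samplers would lose a logarithmic factor here, which we avoid by making $u$ depend on a candidate's subsampling level. Without dislikes, one name serves a whole totally ordered chain of certificates.

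**Lower Bounds.** Alice spreads the votes of randomly named candidates over time so that each leads its successors at some later moment. Bob moves the stream to that moment and, if the rule allows, votes down the candidates he already knows. He then reads off a new name. A small $\delta$ lets him extract about $\log\frac1\delta$ tied candidates at each moment.

## 2 Preliminaries

Logarithms are to base 2 unless another base is shown. The parameter assumptions of Theorem 1 are in force throughout. We take $1/\varepsilon$ to be an integer, which affects only constants.

### 2.1 Voting and Voting Rules

The candidates are $[m]=\{1,\dots,m\}$. A *generalized plurality* vote is a pair $(c,\sigma)\in[m]\times\{+1,-1\}$, an approval or a disapproval of $c$. A *plurality* vote always has $\sigma=+1$. The *net count* of $c$ in a set of votes is the sum of the signs of its votes.

### 2.2 Model of Input Data

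The *age* of a vote is the number of votes that came after it. In a window model the stream may be arbitrarily long, and we extend $g$ to the real line by
$$w(x)=\begin{cases}1+g'(0)x,&x<0,\\ g(x),&0\le x<1,\\ 0,&x\ge1.\end{cases}$$
In the basic model $w\equiv1$, and the stream has an unknown length $t\le n$. In both cases $w$ is non-negative and non-increasing. The *score* $s(c)$ is the sum of $\sigma\,w(\text{age}/n)$ over the votes $(c,\sigma)$.

An algorithm reads the stream once and may toss coins of any bias. The parameters $\varepsilon,\delta,m,n,g$ are built into it. Its space is the worst-case number of bits kept between votes, including any random bits it retains. We do not bound the computation done within one update. The stream is fixed before the coins are tossed, and the answer is requested at its end.

### 2.3 Concentration Bounds

If $Z$ is a sum of independent $0/1$ variables and $y\ge6\,\mathbb E Z$, the Chernoff bound gives $\Pr[Z\ge y]\le2^{-y}$. For independent variables of total variance $V$, Kolmogorov's inequality says that some partial sum deviates from its mean by more than $y$ with probability at most $V/y^2$.

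### 2.4 Problem Definition

**Definition 1** ($(\varepsilon,\delta)$-Winner Determination). Output, with probability at least $1-\delta$, an *$\varepsilon$-winner*. This is a candidate whose score is within $\varepsilon t$ of the maximum in the basic model, or within $\varepsilon n$ of it in a window model.

For unweighted votes this agrees, up to a factor 2 in $\varepsilon$, with the definition by vote changes in [2]. One change moves the difference of two scores by at most 2. Conversely, a trailing candidate has a disapproval or has a rival with an approval, and turning that vote into an approval of the candidate reduces its deficit by at least 1.

## 3 Upper Bounds

It suffices to achieve error $O(\varepsilon)$ and then rescale $\varepsilon$. We first describe a procedure for short streams, which we call a *copy*. Sections 3.1 and 3.2 run copies on samples of the input.

Let $R=\lceil100/(\varepsilon^2\delta)\rceil$. A copy reads at most $2R^5$ votes and ignores any further ones. It draws a universal hash function from $[m]$ to $[R^{11}]$, which takes $O(\log m)$ bits. The hash of a candidate is its *tag*. With probability at least $1-5/R$, the candidates read by the copy and the candidates $1,\dots,2/\varepsilon+1$ all have distinct tags. We assume this when proving correctness. The procedures identify candidates by their tags, so the space bounds hold regardless.

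The copy runs the Misra–Gries algorithm [15] with $1/\varepsilon$ counters on the pairs $P=(\text{tag},\text{sign})$, using $O(\varepsilon^{-1}\log R)$ bits. Suppose $P$ occurs $n_P$ times in the first $\ell$ votes. Then its counter, taken as zero if absent, lies in $[n_P-\varepsilon\ell,\,n_P]$. The counter rises only when $P$ is read, and then by one.

For an integer threshold $\theta\ge1$, let $T_P$ be the number of *tokens* issued to $P$ so far. We issue another whenever the counter of $P$ reaches $\theta(T_P+1)$.

**Observation 1.** *After $\ell$ votes, $n_P-\varepsilon\ell-(\theta-1)\le\theta T_P\le n_P$ for every $P$. In particular, there are at most $\ell/\theta$ tokens. A token is issued only while a vote naming its candidate is being read.*

*Proof.* The number $\theta T_P$ is the largest value the counter has taken, rounded down to a multiple of $\theta$. ∎

Each token gets a time stamp from a fixed finite set $X\subseteq[0,2]$. The *log* lists the tag, sign and time stamp of every token. A candidate $c$ whose tokens have signs $\sigma_i$ and time stamps $x_i$ has the *token score*
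$$f_c(x)=\sum_i\sigma_i\,w(x-x_i).$$
The log determines this function from the tag of $c$.

What remains is the *naming problem*. A procedure has free access to the log and sees each token's full name when the token is issued. Given $x\in X$ at the end, it must name a candidate whose $f_c(x)$ is within $O(1)$ of the maximum over candidates with tokens.

If that candidate has $f_c(x)<0$, or there are no tokens, we instead output one of $1,\dots,2/\varepsilon+1$ whose tag is absent from the log. Our logs have at most $2/\varepsilon$ tokens, so such a candidate exists. The output is then within $O(1)$ of the maximum token score over all of $[m]$.

**Definition 2.** A finite family $\Phi_u$ of functions on $X$ is a *certificate family for $u$ tokens* if the following holds. For every token score $f$ of at most $u$ tokens and every $x\in X$, some $\varphi\in\Phi_u$ satisfies $\varphi\le f$ on $X$ and $\varphi(x)\ge f(x)-O(1)$. The constant may depend only on $g$. A *chain* is a set of functions that is totally ordered pointwise.

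**Lemma 1.** *For generalized plurality, there are certificate families of size $O(u)$ in the basic model, $O(u^{3/2})$ for smooth windows and $O(u^2)$ for kinked windows. For plurality, there are certificate families that are unions of $O(\sqrt u)$ chains for smooth and kinked windows, and of $O(u)$ chains for hard windows.*

*Proof.* Let $B\ge1$ bound $|g'|$, $|g''|$ and the values of $w$ on $[-2,2]$. Put $K=Bu$, so that $|f|\le K$ on $[0,2]$. Below, $j$ ranges over integers of absolute value $O(u)$.

- **Basic model.** Here $f$ is a constant integer. Take the constant functions $j$.

- **Hard windows, plurality.** Here $f$ is non-negative and non-increasing. Take $\varphi(y)=j\cdot\mathbf 1[y\le z]$ for $j\ge0$ and $z\in X$. Each $j$ gives a chain. At $x$, use $z=x$ and $j=\lfloor f(x)\rfloor$.

- **Kinked windows, generalized plurality.** Here $f$ is $K$-Lipschitz. Take $\varphi(y)=j-K|y-z|$ for $z\in u^{-1}\mathbb Z\cap[0,2]$. At $x$, choose $|z-x|\le1/u$ and $j=\lfloor f(z)\rfloor$. Then $\varphi\le f$ and $\varphi(x)\ge f(x)-2B-1$.

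- **Smooth windows, and kinked windows for plurality.** Since $g(1)=0$, the function $w$ is continuous and the only possible jump of $w'$ is an upward jump at 1. Hence $w(y)+By^2$ is convex. For smooth windows there is no jump, so $-w(y)+By^2$ is convex too. In every case considered, $f(y)+Ky^2$ is therefore convex. If $D\in[-K,K]$ is the right derivative of $f$ at $x$, then for all $v$,
$$f(x+v)\ge f(x)+Dv-Kv^2.$$
Take $\varphi(y)=j-2K(y-z)^2$ for $z\in u^{-1/2}\mathbb Z\cap[-2,4]$. There are $O(u^{3/2})$ such functions, and each $z$ gives a chain. At $x$, choose $z=x+D/(4K)+\xi$ with $|\xi|\le u^{-1/2}$. Then
$$\begin{aligned}f(x+v)+2K(x+v-z)^2&\ge f(x)+2K(x-z)^2+Kv^2-4K\xi v\\&\ge f(x)+2K(x-z)^2-4B.\end{aligned}$$
Let $j$ be the floor of the last expression. Then $\varphi\le f$ and $\varphi(x)\ge f(x)-4B-1$. ∎

We now solve the naming problem, beginning with plurality.

**Lemma 2.** *Suppose there are at most $N$ tokens, all positive, and each $\Phi_u$ is a union of $O(u^d)$ chains. Then the naming problem can be solved deterministically by storing $O(N^{d/(d+1)})$ names.*

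*Proof.* Let $u=\lceil N^{1/(d+1)}\rceil$. Store the name of every candidate with more than $u$ tokens. For each chain of $\Phi_u$, consider its highest member that lies below the token score of some candidate with tokens. If there is such a member, store one such candidate as the chain's *keeper*.

A new token for $c$ can only raise $f_c$ and changes no other token score. So the new keeper can be taken to be the old keeper or $c$, and both names are available.

At the end, output the stored candidate with the largest $f_c(x)$. If the true maximizer has more than $u$ tokens, it is stored. Otherwise it has a certificate $\varphi$ at $x$, and the keeper $c$ of a chain containing $\varphi$ has $f_c(x)\ge\varphi(x)$. ∎

With negative tokens a keeper can fall, and we need a way to find its replacement.

**Lemma 3.** *Suppose $|\Phi_u|=O(u^d)$ for a constant $d\ge1$. Let $L\ge1$ be an integer and put $\mu(t)=t^{d/(d+1)}L^{1/(d+1)}$. The naming problem can be solved with error probability at most $2^{1-L}$ by a procedure that holds $O(\mu(t)\log m+t\log(t+1))$ bits after $t$ tokens. It need not know the number of tokens in advance.*

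*Proof.* Put $U(t)=(t/L)^{1/(d+1)}$, so that $t/U(t)=L\,U(t)^d=\mu(t)$.

*Procedure.* At its first token, each candidate $c$ draws an independent integer *height* $h_c\ge0$ with $\Pr[h_c\ge j]=2^{-j}$. Suppose token number $t$ is the $u$-th token of $c$. If $u\,2^{h_c/2}\ge U(t)$, we *promote* $c$, which means storing its name permanently. We abort if more than $C\mu(2t)$ candidates have been promoted after $t$ tokens, where $C$ is a large constant.

An unpromoted candidate with $u$ tokens has *class* $i=\lceil\log u\rceil$. It belongs to the *cell* $(i,\varphi,h_c)$ for every $\varphi\in\Phi_{2^i}$ with $\varphi\le f_c$.

View names as nonzero elements of a prime field of size between $m+1$ and $2m$. A cell stores
$$\prod_{c\text{ in the cell}}(1-cz)\bmod z^{L+1}.$$
Each factor is invertible, so a member can be inserted or removed given its name. A candidate changes cells only at its own tokens, when its name is available. The log and the heights determine how many members each cell has. If a cell has at most $L$ members, nothing has been truncated, and factoring recovers them.

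At the end we decode all such cells and output the best decoded or promoted candidate.

*Space.* An unpromoted candidate has height $O(\log(t+1))$, and other heights need not be stored. A nonempty cell $(i,\varphi,h)$ satisfies $2^{i-1+h/2}<U(t)$. We keep the cells satisfying this inequality in an array with a fixed order. Their number is
$$\sum_{h\ge0}\ \sum_{i:\,2^i<2U(t)2^{-h/2}}O(2^{id})=O(U(t)^d).$$
Each takes $O(L\log m)$ bits, for a total of $O(\mu(t)\log m)$.

*Probability of aborting.* Consider the procedure without the abort rule. For $T=2^b$, let $Z_T$ be the number of candidates promoted during the first $T$ tokens. It is a sum of independent indicators, one per candidate. A candidate with $u$ tokens among the first $2^a$ is promoted at a token numbered in $(2^{a-1},2^a]$ with probability at most
$$\min\{1,(u/U(2^{a-1}))^2\}\le u/U(2^{a-1}).$$
Hence $\mathbb EZ_T\le\sum_{a=0}^b2^a/U(2^{a-1})=O(\mu(T))$.

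An abort implies $Z_T>C\mu(T)$ for some power of two $T$. This is impossible for $T\le L$, where $\mu(T)\ge T$. For $T>L$, the Chernoff bound gives probability at most $2^{-C\mu(T)}\le2^{-CL\sqrt{T/L}}$. For large $C$, these probabilities sum to at most $2^{-L}$.

*Correctness.* Let $c^*$ maximize $f_c(x)$ among candidates with tokens. Suppose it has $u$ tokens, let $i=\lceil\log u\rceil$, and let $\varphi\in\Phi_{2^i}$ be its certificate at $x$. Let $A$ be the set of candidates whose number of tokens lies in $(2^{i-1},2^i]$ and which satisfy $f_c\ge\varphi$. This set is nonempty and independent of the heights, and every member is an acceptable answer.

Let $k_j$ be the number of members of $A$ of height at least $j$. Given $k_j=k>L$, the next value $k_{j+1}$ is zero with probability $2^{-k}$. It lies in $[1,L]$ with probability at least $(2^{L+1}-2)2^{-k}\ge2^L2^{-k}$. So the first $k_j$ that is at most $L$ equals zero with probability at most $2^{-L}$.

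Outside this event, at most $L$ members of $A$ attain the maximum height $h$ in $A$. If some member of $A$ is promoted, we are done. Otherwise the cell $(i,\varphi,h)$ consists of exactly those members and is decoded. ∎

We use Lemma 3 with $L=\lceil\log(4/\delta)\rceil$ when $\log\frac1\delta<\frac1\varepsilon$. Otherwise, and also for generalized plurality in a hard window, we store the name of every token. Substituting $N=O(1/\varepsilon)$ and the exponents of Lemma 1, the naming problem costs $O(\nu\log m+\varepsilon^{-1}\log\varepsilon^{-1})$ bits and fails with probability at most $\delta/2$. This covers every entry of Table 1 except basic plurality, which needs no tokens.

### 3.1 Unknown Stream Length

**Theorem 2.** *In the basic model, $O(\frac1\varepsilon\log\frac1{\varepsilon\delta}+\nu\log m+\log\log n)$ bits suffice for both rules.*

*Proof.* We first show that a copy that has read $\ell$ votes can find an $O(\varepsilon)$-winner of them, without knowing $\ell$ in advance.

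For plurality, as in [3], keep the highest value any counter has attained and the name of a candidate who attained it. That candidate's count is within $\varepsilon\ell$ of the maximum.

For generalized plurality, take $X=\{0\}$. Maintain a log and a naming procedure for each power of two $\theta\ge1$ with $\varepsilon\ell/2<\theta\le\ell$, all sharing the same counters. Threshold $\theta$ is started when $\ell$ reaches $\theta$, before which it could have had no tokens. It is discarded once $\theta\le\varepsilon\ell/2$.

The $j$-th smallest live threshold has at most $2^{2-j}/\varepsilon$ tokens. The space in Lemma 3 depends on the current number of tokens, so the total is a geometric sum of order $\varepsilon^{-1}\log R+\nu\log m$. We answer from the smallest live threshold, which satisfies $\theta-1\le\varepsilon\ell$. If $\theta=1$, the naming procedure returns an exact maximizer of the token score, since the constant certificates lose nothing. Otherwise it loses $O(\theta)=O(\varepsilon\ell)$ votes. By Observation 1, the total error is $O(\varepsilon\ell)$.

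We now shorten the stream. Keep a *stage* $S$, initially 0. Before each vote, increase $S$ with probability $R^{-(S+1)}$, stopping at $\lceil\log_Rn\rceil+2$. This takes $O(\log\log n)$ bits. On entering stage $s$, start a copy that reads each later vote independently with probability $R^{-s}$. Keep the four newest copies and answer from the oldest, which has index $s=\max\{S-3,0\}$.

Let the stream length satisfy $R^a\le t<R^{a+1}$. A union bound gives $\Pr[S\ge a+2]\le1/R$. The expected time to enter stage $j$ is at most $2R^j$. So if $a\ge2$, Markov's inequality shows that, except with probability $4/R$, stage $a-1$ is entered by time $t$ and stage $a-2$ by time $t/R$. Assume these events.

If $s=0$, then $t<R^5$ and the copy reads the whole stream. Otherwise $a-4\le s\le a-2$. The copy then misses at most $t/R\le\varepsilon t$ initial votes, and its rate $p=R^{-s}$ satisfies $R^2\le pt\le R^5$.

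The variances of the sample size and of all sampled net counts sum to at most $2pt$. By Chebyshev's inequality, all are within $\varepsilon pt$ of their means except with probability $2/(\varepsilon^2R^2)\le1/R$. The sample then has at most $2R^5$ votes, and an $O(\varepsilon)$-winner of it is an $O(\varepsilon)$-winner of the stream.

Including tag collisions, the failure probability is at most $11/R+\delta/2\le\delta$. ∎

### 3.2 Sliding Window Model

**Theorem 3.** *In every window model, $O(\frac1\varepsilon\log\frac1{\varepsilon\delta}+\nu\log m)$ bits suffice for both rules.*

*Proof.* Let $W=\min\{n,R\}$ and sample each vote independently with probability $p=W/n$. Start a fresh copy every $W$ samples and let it live for $2W$ samples. The older live copy has seen the last $W$ samples, or all of them if there are fewer.

Each copy uses $\theta=\lceil2\varepsilon W\rceil$, so it has at most $1/\varepsilon$ tokens. A token issued at its $i$-th sample gets time stamp $i/W$. We query the older copy at $x=\ell/W$, where $\ell$ is the number of samples it has read. The space is as claimed. Since $\theta=O(\varepsilon W)$, it remains to prove that
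$$\theta f_c(x)=p\,s(c)\pm O(\varepsilon W)\quad\text{for all }c.\tag{1}$$

There is a random variable $Y\in(0,1]$ with $w(y)=\Pr[Y>y]$ for all $y\ge0$. Thus $s(c)$ is the expected net count of $c$ in the last $\lceil Yn\rceil$ votes. Likewise, $f_c(x)$ is the expected net count of its tokens issued during the last $\lceil YW\rceil$ samples. By Observation 1, $\theta$ times this token count is within $8\varepsilon W$ of the net count of $c$ in those samples.

For the analysis, pad the front of the stream with blank votes so that it has at least $2n$ votes. Read the last $2n$ votes backwards. Apply Kolmogorov's inequality to the number of samples and to each sampled net count. The variances sum to at most $4W$, and they vanish if $p=1$. So, except with probability $4/(\varepsilon^2R)$, all these quantities are within $\varepsilon W$ of their means on every suffix of length at most $2n$.

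On this event, for each $y\in(0,1]$, the last $\lceil yW\rceil$ samples are the samples among the last $a$ votes for some $a\le2n$ with $|pa-\lceil yW\rceil|\le\varepsilon W$. Hence $p\,|a-\lceil yn\rceil|\le2\varepsilon W$. The net count of $c$ in these samples is therefore within $3\varepsilon W$ of $p$ times its net count in the last $\lceil yn\rceil$ votes. Averaging over $Y$ proves (1).

The failure probability is at most $4/(\varepsilon^2R)+5/R+\delta/2\le\delta$. ∎

## 4 Lower Bounds

Our streams have at most $2n$ votes. In the basic model we run the constructions with $\lfloor n/2\rfloor$ in place of $n$. In every model we then have $n\ge1/\varepsilon^2$, and a valid answer has score within $2\varepsilon n$ of the maximum. Fix a constant $\kappa\in(0,1/4]$ with $w(\kappa)\ge0.9$.

### 4.1 Communication Complexity

In each reduction, Alice runs the algorithm on a prefix and sends its memory to Bob, who may try several continuations. We use the following standard form of the augmented indexing bound.

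**Lemma 4.** *Let $x_1,\dots,x_r$ be independent and uniform on sets of size $Q$. Suppose that for every $i$, Bob can find $x_i$ with probability at least $1/2$ from Alice's message $M$ and $x_1,\dots,x_{i-1}$. Then $M$ has at least $r(\frac12\log Q-1)$ bits.*

*Proof.* Fano's inequality gives $I(M;x_i\mid x_1,\dots,x_{i-1})\ge\frac12\log Q-1$. Sum over $i$ using the chain rule. ∎

### 4.2 Reductions

#### 4.2.1 The Cost of Counting

It is proved in [2] that plurality in the basic model needs $\Omega(\log\log n)$ bits for small $\varepsilon$ and $\delta<1/4$, even when only two candidates receive votes. We next extend the $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ bound of that paper to weighted votes and small $\delta$.

**Theorem 4.** *In every model, plurality requires $\Omega(\frac1\varepsilon\log\frac1{\varepsilon\delta})$ bits. Hence so does generalized plurality.*

*Proof.* Let $r=\lfloor\kappa/(100\varepsilon)\rfloor$, $b=\lfloor1/(2\delta)\rfloor$ and $v=\lceil10\varepsilon n\rceil$. Use the candidates $[r]\times[rb]$ and one more candidate $z$. There are at most $m$ of these. Alice holds a uniform $x\in[rb]^r$ and casts $2v$ votes for each $(j,x_j)$.

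To find $x_i$, Bob splits $[rb]$ into $b$ blocks of size $r$. For each block $I$ he runs a separate continuation, with $3v$ votes for $z$ and $2v$ votes for each $(i,y)$ with $y\in I$.

The stream has $(4r+3)v\le\kappa n$ votes, so all weights lie in $[0.9,1]$. If $x_i\in I$, then $(i,x_i)$ scores at least $3.6v$ and everyone else at most $3v$. Otherwise $z$ scores at least $2.7v$ and everyone else at most $2v$. In both cases the leader is the only valid answer. All $b$ answers are valid with probability at least $1/2$, and they then reveal $x_i$. Lemma 4 gives $\Omega(r\log(rb))$. ∎

#### 4.2.2 The Cost of Names

We describe a candidate's votes by a signed density $\rho:[0,1]\to\mathbb R$ over normalized ages. After a further $\tau n$ votes, its normalized score is
$$F_\rho(\tau)=\int_0^1\rho(y)\,w(y+\tau)\,dy.$$

**Definition 3.** A *ladder* of length $r$ and margin $\Delta$ consists of step functions $\rho_1,\dots,\rho_r$ with $\sum_i|\rho_i|\le1$ pointwise, and times $\tau_1,\dots,\tau_r\in[\frac14,\frac12]$, such that
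$$F_{\rho_i}(\tau_i)\ge\Delta\qquad\text{and}\qquad F_{\rho_i}(\tau_i)\ge F_{\rho_j}(\tau_i)+\Delta\quad\text{for all }j>i.$$
The ladder is *free* if all $\rho_i\ge0$ and the second inequality holds for all $j\ne i$.

**Lemma 5.** *There is a constant $C_0\ge1$ such that the following hold.*

1. *If $L\ge1$ is an integer with $2^L\delta\le1/2$, a ladder of length $r$ and margin $\Delta\ge C_0\varepsilon L$ forces $\Omega(rL\log m)$ bits for generalized plurality.*
2. *A free ladder of length $r$ and margin $\Delta\ge C_0\varepsilon$ forces $\Omega(r\log m)$ bits for plurality.*

*Proof.* We begin with part 1. Since $r\Delta\le\sum_i\|\rho_i\|_1\le1$, we have $rL\le1/\varepsilon$.

Reserve $1/\varepsilon$ dummy candidates. *Filler* votes approve the dummies in rotation, so each dummy has score $O(\varepsilon n)$. As $m\ge4/\varepsilon^2$, the other candidates contain $rL$ disjoint pools of a common size at least $\sqrt m$. Alice draws one candidate uniformly from each pool. She regards them as $r$ groups of $L$ candidates, according to a fixed grouping of the pools.

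*Alice's votes.* Let $\beta=\kappa/(4L)$. Alice produces $n$ votes. Cut their ages into at most $1/\varepsilon$ slices of at most $\lceil\varepsilon n\rceil$ consecutive values, and let $J\subseteq[0,1]$ be the normalized interval of a slice. In this slice, each member of group $i$ gets $\lfloor\beta n|\int_J\rho_i|\rfloor$ votes with the sign of $\int_J\rho_i$. These votes fit because $\beta L\le1$. The remaining votes are fillers.

Suppose $\lceil\tau n\rceil$ votes are appended. Alice's votes then contribute
$$\beta nF_{\rho_i}(\tau)\pm O(\varepsilon n)\tag{2}$$
to the score of each member of group $i$. To see this, note that a slice causes an error of at most $1+2\lceil\varepsilon n\rceil\omega$, where $\omega$ is the oscillation of the weight on the shifted slice. The oscillations sum to at most 1 by monotonicity, and $1/\varepsilon\le\varepsilon n$. Rounding $\tau n$ changes $F_{\rho_i}$ by at most $1/n$.

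*Bob's votes.* Suppose Bob knows groups $1,\dots,i-1$ and a proper subset of group $i$. He appends $\lceil\tau_in\rceil$ votes. They begin with fillers and end with $\lfloor2\beta n\|\rho_j\|_1\rfloor$ disapprovals of each known member of each group $j$.

There are at most $2\beta Ln\le\kappa n$ disapprovals, so each has weight at least $0.9$. Since $F_{\rho_j}(\tau_i)\le\|\rho_j\|_1$, every known candidate now has score at most $O(\varepsilon n)$.

By (2) and the ladder inequalities, the unknown members of group $i$ beat every other candidate by at least
$$\beta n\Delta-O(\varepsilon n)\ge(\kappa C_0/4-O(1))\,\varepsilon n.$$
This exceeds $2\varepsilon n$ for large $C_0$. So every valid answer is a new member of group $i$.

Once Alice's candidates are fixed, each proper subset of group $i$ defines one fixed stream. With probability at least $1-2^L\delta\ge1/2$, the algorithm is correct on all these streams. Bob starts with the empty subset, restarts from Alice's message after each answer, and learns the group in $L$ rounds. Lemma 4 with $Q\ge m^{L/2}$ proves part 1.

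For part 2, take $L=1$ and let Bob append only fillers. Every vote is an approval. Since the ladder is free, the only valid answer at time $\tau_i$ is the $i$-th candidate. ∎

**Lemma 6.** *For every sufficiently large integer $q$, the following ladders exist.*

| | Model | Length | Margin | Kind |
|---|---|---|---|---|
| (a) | Basic | $q$ | $q^{-2}$ | |
| (b) | Any window | $q^3$ | $\Omega(q^{-5})$ | |
| (c) | Any window | $q$ | $\Omega(q^{-3})$ | free |
| (d) | Hard window | $q$ | $\Omega(q^{-1})$ | |
| (e) | Hard window | $q$ | $\Omega(q^{-2})$ | free |
| (f) | Kinked window | $q^2$ | $\Omega(q^{-3})$ | |

*Proof.* **(a)** Take the constant functions $\rho_i=(q+1-i)/q^2$ and any times.

For windows, put $G(\tau)=\int_\tau^1g$. The constant density 1 has $F(\tau)=G(\tau)$, and $G(\tau)\ge G(\frac12)>0$ on $[\frac14,\frac12]$.

**(b), (c)** The ratio $\lambda(\tau)=G(\tau+\frac12)/G(\tau)$ is continuous on $[\frac14,\frac12]$. It equals some $\lambda_*\in(0,1)$ at $\frac14$, and 0 at $\frac12$. For $i\in[q]$, put $\lambda_i=i\lambda_*/q$ and choose $\tau_i$ with $\lambda(\tau_i)=\lambda_i$. Let $\eta=(\lambda_*/q)^2$ and $r=q^3$. For $0\le j<q^2$, define
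$$\rho_{j,i}=\frac1{4r}\Big(2-\lambda_i^2-j\eta+2\lambda_i\mathbf 1_{[1/2,1]}\Big),$$
which takes values in $[0,1/r]$. Then
$$F_{\rho_{j,i}}(\tau)=\frac{G(\tau)}{4r}\Big(2+\lambda(\tau)^2-(\lambda(\tau)-\lambda_i)^2-j\eta\Big).$$
Order the pairs by increasing $j$, and give $(j,i)$ the time $\tau_i$. At that time its bracket is at least 1. It also exceeds by at least $\eta$ the bracket of every other pair $(j',i')$ with $j'\ge j$. The margin is thus $\Omega(\eta/r)$, which proves (b). For (c), use only $j=0$ and set $r=q$.

For the remaining ladders, let $\zeta=1/(12q)$. For $i\in[q]$, put $s_i=\frac12+3i\zeta$ and $\tau_i=1-s_i$. At time $\tau_i$, the votes at $s_i$ are at the edge of the window.

**(d), (e)** Let $\gamma=g(1)>0$. Then $w$ is $\gamma\mathbf 1_{(-\infty,1)}$ plus a Lipschitz function. The functions
$$b_i=\mathbf 1_{[s_i-\zeta,s_i)}-\mathbf 1_{[s_i,s_i+\zeta)}$$
have disjoint supports and integral zero. The Lipschitz part therefore contributes $O(\zeta^2)$ to $F_{b_k}$. For $k\ne i$, the support of $b_k$ lies on one side of $s_i$. Hence
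$$F_{b_k}(\tau_i)=\gamma\zeta\,\mathbf 1[k=i]+O(\zeta^2).$$
Take $\rho_i=b_i$ for (d), and $\rho_i=(1+b_i)/(2q)$ for (e).

**(f)** Let $\gamma=-g'(1)>0$. Then $w(x)$ is $\gamma\max\{1-x,0\}$ plus a function with Lipschitz derivative. The functions
$$b_i=\mathbf 1_{[s_i-\zeta,s_i)}-2\cdot\mathbf 1_{[s_i,s_i+\zeta)}+\mathbf 1_{[s_i+\zeta,s_i+2\zeta)}$$
have disjoint supports and integrate to zero against every affine function. By Taylor's theorem, the second part of $w$ contributes $O(\zeta^3)$. At time $\tau_i$, the first part is affine on the support of $b_k$ unless $k=i$. Hence
$$F_{b_k}(\tau_i)=\tfrac12\gamma\zeta^2\,\mathbf 1[k=i]+O(\zeta^3).$$
For $j,i\in[q]$, take
$$\rho_{j,i}=\frac{b_i}{3q}+\frac{q+1-j}{3q^3}.$$
The absolute values sum to at most $\frac23+\frac13$. Order the pairs by increasing $j$, and give $(j,i)$ the time $\tau_i$. At that time it beats $(j',i)$ with $j'>j$ by at least $G(\frac12)/(3q^3)$. It beats zero, and every $(j',i')$ with $j'\ge j$ and $i'\ne i$, by at least $\gamma\zeta^2/(6q)-O(q^{-4})=\Omega(q^{-3})$. ∎

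**Theorem 5.** *For every entry of Table 1, $\Omega(\nu\log m)$ bits are necessary.*

*Proof.* For basic plurality, apply Lemma 5 to the free ladder with the single density $\rho_1\equiv1$.

For plurality in a window, take $q$ as large as the condition $\Delta\ge C_0\varepsilon$ allows. Ladder (c) then has length $\Omega(\varepsilon^{-1/3})$, and ladder (e) has length $\Omega(\varepsilon^{-1/2})$.

For generalized plurality, let $L=\max\{1,\lfloor c\Lambda\rfloor\}$ for a small constant $c\le1/2$. Then $L=\Theta(\Lambda)$ and $2^L\delta\le1/2$. Also $\varepsilon L\le\max\{\varepsilon,c\}$, so the condition $\Delta\ge C_0\varepsilon L$ allows $q$ to be large enough for Lemma 6. Take $q$ as large as this condition allows. Ladders (a), (b), (f) and (d) then have length $r=\Omega((\varepsilon L)^{-e})$ with $e=\frac12,\frac35,\frac23$ and $1$, respectively. Lemma 5 gives $\Omega(rL\log m)=\Omega(\varepsilon^{-e}\Lambda^{1-e}\log m)$. ∎

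Theorems 2–5 and the $\Omega(\log\log n)$ bound of [2] together prove Theorem 1.

## 5 Conclusions and Future Work

For large candidate sets, we determined the space needed to find an approximate winner under plurality and generalized plurality, in the basic model and for $C^2$ windows. Counting costs the same in all these settings, apart from the $\log\log n$ term. They differ in the number of names that must be remembered, which depends on the presence of dislikes and on the shape of the window at its edge.

Several questions remain. We made no attempt to bound update time or working memory within an update, and an efficient implementation would be of interest. Windows such as $g(x)=\sqrt{1-x}$ fall outside our classification and may give other exponents. Finally, we treated one query on a stream fixed in advance. What are the bounds when the leader is displayed continuously and voters react to it?
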